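\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Short Convergence Proofs for Generalized Power Iteration, with a Correction to the Distributed Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized power iteration (GPI) of Asadi, Khosravi, Mosalli, Blouin and Aghdam estimates the generalized algebraic connectivity of a strongly connected weighted digraph. Short proofs of its convergence are given in this article, for networks whose modified Laplacian matrix has a simple dominant eigenvalue or conjugate pair. The centralized theorem is proved in full, for every initial vector that excites the dominant modes, by one compactness argument. The distributed theorem was originally stated for inner loops of length $k$ at iteration $k$, and an eight-node example shows that it is false in that form. It is proved here for inner loops of length $Ck$, where $C$ is any sufficiently large integer, under two conditions on the initial vector which hold almost surely when there are at least three nodes. The threshold for $C$ depends on the network and the initial vector, and no single value of $C$ works in all cases.
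\end{abstract}

\section{Introduction}

The speed at which the nodes of a symmetric network reach consensus is governed by Fiedler's algebraic connectivity \cite{Fiedler}. For asymmetric networks this role is played by the \emph{generalized algebraic connectivity} (GAC), the least real part of a nonzero Laplacian eigenvalue \cite{GAC}. Distributed methods for estimating such eigenvalues are studied in \cite{Poonawala,Gusrialdi}. The \emph{generalized power iteration} (GPI) is proposed in \cite{GPI} as a method whose messages contain a fixed number of scalars. It follows a line and a plane spanned by the latest power iterates, and reads its estimate from whichever of the two has moved less.

Two convergence theorems are stated in \cite{GPI}, one centralized and one distributed, and no other proofs of them are known to the author. The argument there expands the iterates in an eigenbasis and computes the asymptotics of their inner products, in order to determine which subspace is eventually selected. This is done four times, for real and complex dominant eigenvalues in each implementation.

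The tools used here instead are classical. Recovering a conjugate pair from three successive iterates is described in \cite[Ch.~9]{Wilkinson}, and Krylov methods applied to power iterates of a matrix function are analyzed in \cite{Sidi}. The view of the power method as a motion of subspaces is that of Parlett and Poole \cite{Parlett}. The comparison of a perturbed linear system with an exact solution follows Levinson and Coffman \cite{Levinson,Coffman}, and the power method with errors is treated in \cite{Stewart}. For symmetric matrices, decentralized and noisy iterations are analyzed in \cite{Kempe,Hardt,Aguie}, and examples in which noise prevents convergence appear in \cite{Aguie}.

The simplification in this work comes from one observation: \emph{it is unnecessary to know which subspace is selected}. Any limit of subspaces that have stopped moving is invariant and contains the dominant eigenvectors, so it yields the correct estimate. The results are as follows. They assume strong connectivity and a simple dominant eigenvalue or pair, in the sense in which the proofs in \cite{GPI} use these hypotheses.
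\begin{enumerate}
\item The centralized theorem \cite[Th.~1]{GPI} is proved at full strength, for every start with nonzero dominant components (Theorem~\ref{th1}). The eigenbasis used in \cite{GPI} is not needed.
\item The distributed theorem \cite[Th.~2]{GPI} is false as printed (Example~\ref{ex}). It is proved here with the inner loops lengthened by a sufficiently large constant factor, for starts that meet two nondegeneracy conditions (Theorem~\ref{th2}). The example also shows that the factor cannot be universal.
\end{enumerate}
A conditional result for the original loop lengths is given as well (Proposition~\ref{prop}).

Sections~\ref{sII} and~\ref{sIII} fix the notation and the assumptions. The centralized algorithm is recalled in Section~\ref{sIV} and analyzed in Section~\ref{sV}, and the same is done for the distributed algorithm in Sections~\ref{sVI} and~\ref{sVII}. Section~\ref{sVIII} treats the original loop lengths, and Section~\ref{sIX} concludes.

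\section{Preliminaries}\label{sII}

\subsection{Symbols and Notation}

On $\mathbb C^n$, let $\langle a,b\rangle=b^{\mathsf H}a$, and let $\|\cdot\|$ be the Euclidean norm or the induced matrix norm. The $i$th entry of $a$ is $a^i$, the conjugate of a scalar $c$ is $c^{\mathsf H}$, and $\mathbf 1$ is the all-one vector. For a square matrix $B$ of order one, put $\psi(B)=|B|$. For order two, put
\[
\psi(B)=\Big|\tfrac12\tr B+\sqrt{(\tfrac12\tr B)^2-\det B}\,\Big|,
\]
with the principal square root. In both cases $\psi(B)$ is the modulus of an eigenvalue of $B$ with largest real part.

\subsection{Orthogonal Projection}

The distance between two subspaces is the norm of the difference of their orthogonal projectors. The subspaces of a given dimension form a compact set in this metric. If the columns of $Q$ are a basis of a subspace $\mathcal S$, the \emph{compression} of a matrix $A$ to $\mathcal S$ is $(Q^{\mathsf H}Q)^{-1}Q^{\mathsf H}AQ$. Its characteristic polynomial depends only on $\mathcal S$, and does so continuously. When $\mathcal S$ is invariant, it is the characteristic polynomial of $A|_{\mathcal S}$.

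\subsection{Graph Theory}

Let $\mathcal G$ be a strongly connected digraph on $n\ge2$ nodes with weights $w_{ij}\ge0$. Its Laplacian $L$ has off-diagonal entries $-w_{ij}$ and zero row sums. The GAC $\tilde\lambda(L)$ is the minimum of $\Re\lambda$ over the nonzero eigenvalues $\lambda$ of $L$.

Fix $0<\delta<1/\max_iL_{ii}$ and put $M=I-\delta L$. This matrix is stochastic and irreducible with a positive diagonal. By the Perron--Frobenius theorem \cite[Ch.~8]{Horn}, its eigenvalue $1$ is simple and has a positive unit left eigenvector $w$, its other eigenvalues have modulus less than one, and
\begin{equation}\label{PF}
M^m=\mathbf 1w^{\mathsf T}/\sigma+O(\xi^m),\qquad \sigma=w^{\mathsf T}\mathbf 1,
\end{equation}
for some $\xi\in(0,1)$.

\section{Problem Statement}\label{sIII}

The GPI algorithm works with the modified Laplacian matrix of \cite{GAC}, denoted by $\tilde L$ in \cite{GPI} and here by
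\[
A=e^{M}-e\,ww^{\mathsf T}.
\]
Let $r$ be its spectral radius, and let $\mathcal H=w^\perp$.

\begin{lemma}\label{lem1}
The matrix $A$ maps $\mathbb C^n$ into $\mathcal H$ and agrees with $e^M$ on $\mathcal H$. Its nonzero eigenvalues have positive real part, and
\begin{equation}\label{gac}
\tilde\lambda(L)=(1-\log r)/\delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $w^{\mathsf T}M=w^{\mathsf T}$, the space $\mathcal H$ is invariant under $M$, and $w^{\mathsf T}A=0$. The term $ww^{\mathsf T}$ vanishes on $\mathcal H$. As $\mathbb C^n=\mathcal H\oplus\mathbb C\mathbf 1$, the nonzero eigenvalues of $A$ are the numbers $e^{1-\delta\lambda}$, where $\lambda\ne0$ is an eigenvalue of $L$. Their arguments lie in $(-1,1)$ because $|1-\delta\lambda|<1$, and their moduli are $e^{1-\delta\Re\lambda}$.
\end{IEEEproof}

The eigenvalues of modulus $r$ and their eigenvectors are called \emph{dominant}. A vector is called \emph{admissible} if, in its decomposition over the generalized eigenspaces of $A$, the component for each dominant eigenvalue is nonzero. This is an open condition, and it holds for almost every vector.

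\begin{assumption}\label{as1}
The digraph is strongly connected, and $w$ is known.
\end{assumption}

\begin{assumption}\label{as2}
The dominant eigenvalues of $A$ consist of one simple real eigenvalue (scenario $\mathcal R$) or one simple nonreal conjugate pair (scenario $\mathcal I$).
\end{assumption}

\begin{assumption}\label{as3}
The initial unit vector $x_0$ is admissible.
\end{assumption}

The span of the dominant eigenvectors is denoted by $\mathcal D$. In scenario $\mathcal R$, the dominant eigenvalue is $+r$ by Lemma~\ref{lem1}.

\begin{remark}
These are the three assumptions of \cite{GPI} in the form in which its proofs use them. The third is printed there as $x_0\not\perp\spn\{v_{n-1},v_n\}$, for eigenvectors of the two eigenvalues of largest modulus, and is invoked to conclude admissibility. The printed wording cannot be taken literally, since it allows the start $x_0=v_{n-1}$ in scenario $\mathcal R$.
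\end{remark}

\section{Generalized Power Iteration Algorithm}\label{sIV}

At iteration $k$, the centralized algorithm of \cite{GPI} forms
\begin{gather*}
\bar x_k=Ax_{k-1},\qquad x_k=\bar x_k/\|\bar x_k\|,\\
\mathcal V_k=\spn\{x_k\},\qquad \mathcal W_k=\spn\{x_{k-1},x_k\}.
\end{gather*}
Let $\check R_k$ and $\hat R_k$ be the compressions of $A$ to $\mathcal V_k$ and $\mathcal W_k$ in these bases. Let $\check d_k$ be the distance from $\mathcal V_{k-1}$ to $\mathcal V_k$, and $\hat d_k$ the distance from $\mathcal W_{k-1}$ to $\mathcal W_k$. If $\mathcal W_k$ is not a plane, a case left undefined in \cite{GPI}, set $\hat d_k=\infty$. The outputs are
\begin{equation}\label{out}
d_{k+1}=\min\{\check d_k,\hat d_k\},\quad
\tilde\lambda_{k+1}=\frac{1-\log\psi(B_k)}{\delta},
\end{equation}
where $B_k=\check R_k$ if $\check d_k$ attains the minimum and $B_k=\hat R_k$ otherwise. Ties may be broken either way. A run is stopped when $d_k$ falls below a threshold $\epsilon>0$. As in \cite{GPI}, limits refer to the run continued indefinitely.

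\section{Convergence Proof of Centralized GPI Algorithm}\label{sV}

The following lemma serves both implementations.

\begin{lemma}\label{key}
Let Assumptions~\ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(a)] $\min\{\check d_k,\hat d_k\}\to0$.
\item[(b)] For each $k$, let $(\mathcal S_k^-,\mathcal S_k)$ be either the pair of lines $(\mathcal V_{k-1},\mathcal V_k)$ or the pair of planes $(\mathcal W_{k-1},\mathcal W_k)$, chosen so that the distance within the pair tends to zero. Let $B_k$ be a matrix of order $\dim\mathcal S_k$ whose characteristic polynomial differs by $o(1)$ from that of the compression of $A$ to $\mathcal S_k^-$ or to $\mathcal S_k$. Then $\psi(B_k)\to r$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The nondominant eigenvalues of $A/r$ lie inside the unit circle, so
\[
r^{-k}A^kx_0=\sum_{\mu\ \mathrm{dominant}}c_\mu(\mu/r)^kv_\mu+o(1),
\]
where $v_\mu$ is an eigenvector and $c_\mu\ne0$. The coefficients in this sum have constant moduli. Hence every limit point $x$ of $\{x_k\}$ is an admissible vector in $\mathcal D$. It follows that $x$ spans $\mathcal D$ in scenario $\mathcal R$, and that $x$ and $Ax$ span $\mathcal D$ in scenario $\mathcal I$. Thus $\mathcal V_k\to\mathcal D$ in the first case and $\mathcal W_k\to\mathcal D$ in the second, which proves (a).

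For (b), every subsequence has a further subsequence along which $\dim\mathcal S_k$ is constant, $x_k\to x$ and $\mathcal S_k\to\mathcal S$. It suffices to argue along the latter. By hypothesis $\mathcal S_k^-\to\mathcal S$ as well, and $A\mathcal S_k^-\subseteq\mathcal S_k$ gives $A\mathcal S\subseteq\mathcal S$. Since $\mathcal S$ contains $x$, it contains $\mathcal D$. The eigenvalues of $B_k$ converge to those of $A|_{\mathcal S}$. If $\mathcal S=\mathcal D$, these all have modulus $r$. Otherwise $\mathcal D$ is a line and $\mathcal S$ is a plane, and they are $r$ and a number of smaller modulus, hence of smaller real part. In both cases $\psi(B_k)\to r$.
\end{IEEEproof}

\begin{theorem}\label{th1}
Under Assumptions~\ref{as1}--\ref{as3}, the centralized GPI algorithm satisfies $d_k\to0$ and $\tilde\lambda_k\to\tilde\lambda(L)$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{key}(a), $d_k\to0$. Lemma~\ref{key}(b) therefore applies to the selected pairs, and \eqref{gac} gives the result.
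\end{IEEEproof}

\begin{remark}
The proof in \cite{GPI} asserts that $\hat d_k$ stays away from zero in scenario $\mathcal R$. This can fail. If $n=3$ and $Ax_0$ is not an eigenvector, then $\mathcal W_k=\mathcal H$ for all $k\ge2$, so the plane is selected. Lemma~\ref{key} covers this case too.
\end{remark}

\section{Distributed Implementation of GPI Algorithm}\label{sVI}

The distributed algorithm has two inner loops, one for the exponential and one for consensus. Both are given the length $Ck$ at iteration $k$, where $C$ is a positive integer. Algorithm~2 of \cite{GPI} is the case $C=1$.

The first loop applies $T_{Ck}(M)$, where $T_l(t)=\sum_{q=0}^lt^q/q!$. The second applies $M^{Ck}$ to the vector with entries $\sigma a^j(b^j)^{\mathsf H}/w^j$. It provides node $i$ with
\[
[a,b]_k^i=\sum_{j=1}^n\frac{\sigma\,(M^{Ck})_{ij}}{w^j}\,a^j(b^j)^{\mathsf H}
\]
in place of $\langle a,b\rangle$. The state of node $i$ is updated by
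\begin{equation}\label{upd}
\begin{aligned}
\bar x_k^i&=\big(T_{Ck}(M)x_{k-1}\big)^i-e\,w^i\,[\bar x_{k-1},w]_{k-1}^i/\alpha_{k-1}^i,\\
\alpha_k^i&=\sqrt{[\bar x_k,\bar x_k]_k^i},\qquad x_k^i=\bar x_k^i/\alpha_k^i .
\end{aligned}
\end{equation}
The initialization of \cite{GPI} sets the subtracted term to zero at $k=1$, so that $\bar x_1=T_C(M)x_0$. Omitting the index $i$, put
\[
\beta_k=\frac{[\bar x_k,\bar x_{k-1}]_k}{\alpha_k\alpha_{k-1}},\qquad
\gamma_k=\frac{[\bar x_k,\bar x_{k-2}]_k}{\alpha_k\alpha_{k-2}} .
\]
In this notation, the node computes for $k\ge3$
\begin{equation}\label{form}
\begin{aligned}
\check d_k^{\,2}&=1-|\beta_k|^2,\qquad \check R_{k-1}=\alpha_k\beta_k,\\
\hat d_k^{\,2}&=1-\frac{|\gamma_k-\beta_k\beta_{k-1}|^2}{(1-|\beta_k|^2)(1-|\beta_{k-1}|^2)},\\
\hat R_{k-1}&=\begin{bmatrix}1&\beta_{k-1}\\ \beta_{k-1}^{\mathsf H}&1\end{bmatrix}^{-1}
\begin{bmatrix}\alpha_{k-1}\beta_{k-1}&\alpha_k\gamma_k\\ \alpha_{k-1}&\alpha_k\beta_k\end{bmatrix}.
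\end{aligned}
\end{equation}
It then obtains $d_{k+1}^i$ and $\tilde\lambda_{k+1}^i$ from \eqref{out}, with its own $\check R_{k-1}$ or $\hat R_{k-1}$ as $B_k$. The first two outputs do not affect the limits.

Two cases are left unspecified in \cite{GPI}. If a squared distance in \eqref{form} comes out negative, its absolute value is used. If a denominator vanishes, then $\hat d_k=\infty$. The conjugation in the last line is omitted in the final formula of \cite{GPI}, which makes no difference for real $x_0$.

\section{Convergence Proof of Distributed GPI Algorithm}\label{sVII}

It is first checked that \eqref{form} is correct for exact data. The two distance formulas are those of \cite[Lemma~2]{GPI}, with a shorter proof.

\begin{lemma}\label{exact}
Consider a centralized run in which every $\mathcal W_k$ is a plane. Then \eqref{form} holds with $\alpha_k=\|\bar x_k\|$, $\beta_k=\langle x_k,x_{k-1}\rangle$ and $\gamma_k=\langle x_k,x_{k-2}\rangle$.
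\end{lemma}

\begin{IEEEproof}
The formulas for the compressions follow from their definition and $Ax_{k-1}=\alpha_kx_k$. For unit vectors $a$ and $b$, the Hermitian matrix $aa^{\mathsf H}-bb^{\mathsf H}$ has rank at most two and trace zero, and its square has trace $2-2|\langle a,b\rangle|^2$. Its squared norm is therefore $1-|\langle a,b\rangle|^2$, which gives $\check d_k$. The two planes share $x_{k-1}$, so their projectors differ by $aa^{\mathsf H}-bb^{\mathsf H}$, where
\[
a=\frac{x_k-\beta_kx_{k-1}}{\sqrt{1-|\beta_k|^2}},\qquad
b=\frac{x_{k-2}-\beta_{k-1}^{\mathsf H}x_{k-1}}{\sqrt{1-|\beta_{k-1}|^2}}.
\]
The numerators have inner product $\gamma_k-\beta_k\beta_{k-1}$, which gives $\hat d_k$.
\end{IEEEproof}

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and suppose that $Ae^Mx_0$ is admissible and is not an eigenvector of $A$. There is a number $C_0$, depending on $\mathcal G$, $\delta$ and $x_0$, such that for every integer $C\ge C_0$ the update \eqref{upd} is defined for all $k$, and every node $i$ satisfies
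\[
d_k^i\to0,\qquad \tilde\lambda_k^i\to\tilde\lambda(L).
\]
\end{theorem}

\begin{IEEEproof}
The run is shown to be exponentially close to a centralized run from a nearby start. Put $\eta=\xi^C$. The letter $K$ denotes a constant independent of $k$ and $C$, which is enlarged finitely many times. The number $C_0$ is chosen so that $K\eta<1/2$ for the final value.

\emph{Step 1: The error in one iteration.} By \eqref{PF} and the convergence of the exponential series,
\begin{equation}\label{err}
\begin{aligned}
\big|[a,b]_k^i-\langle a,b\rangle\big|&\le K\eta^k\|a\|\,\|b\|,\\
\|T_{Ck}(M)-e^M\|&\le K\eta^k .
\end{aligned}
\end{equation}
Suppose that $\bar x_k\ne0$, and put $u_k=\bar x_k/\|\bar x_k\|$. Then $|\alpha_k^i/\|\bar x_k\|-1|\le K\eta^k$, so \eqref{upd} can be continued and gives
\begin{equation}\label{one}
\|\bar x_{k+1}-Au_k\|\le K\eta^k .
\end{equation}
Remove the normalization by setting $y_1=\bar x_1$ and $y_{k+1}=\|y_k\|\,\bar x_{k+1}$, with all later terms zero if some $y_k$ vanishes. Then
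\begin{equation}\label{lin}
y_{k+1}=Ay_k+f_k,\qquad \|f_k\|\le K\eta^k\|y_k\| .
\end{equation}
Consequently $\|y_k\|\le K^k$ and $\|f_k\|\le(K\eta)^k$.

\emph{Step 2: A nearby exact run.} Put $h_k=e^{-(k-1)M}Ay_k\in\mathcal H$. Since $A^2=e^MA$ by Lemma~\ref{lem1},
\[
h_{k+1}-h_k=e^{-kM}Af_k .
\]
Hence $h_k$ converges to some $h\in\mathcal H$, with $\|h-h_k\|\le(K\eta)^k$. Taking $k=1$ gives $\|h-Ae^Mx_0\|\le K\eta$. Moreover, $y_{k+1}=e^{(k-1)M}h_k+f_k$ gives
\begin{equation}\label{shadow}
\|y_{k+1}-A^{k-1}h\|\le(K\eta)^k .
\end{equation}
Both hypotheses on $Ae^Mx_0$ are open conditions. For large $C$, therefore, $h$ is admissible, and $\|h\|$ and $\dist(Ah,\mathbb Ch)$ are at least $1/K$. As $A$ has the inverse $e^{-M}$ on $\mathcal H$,
\begin{equation}\label{low}
\|A^{k-1}h\|\ge K^{-k},\quad \dist(A^kh,\mathbb CA^{k-1}h)\ge K^{-k}.
\end{equation}
By \eqref{shadow} and \eqref{low}, no $y_k$ vanishes. Thus \eqref{upd} is always defined, and $u_k=y_k/\|y_k\|$.

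\emph{Step 3: Comparison of the outputs.} Let primes mark the quantities of the centralized run $x_k'=A^{k-2}h/\|A^{k-2}h\|$, $k\ge2$. Write $a_k\approx b_k$ if $a_k-b_k=O((K\eta)^k)$ as $k\to\infty$, where the implied factor may depend on $C$. By \eqref{shadow} and \eqref{low}, $u_k\approx x_k'$. By \eqref{one}, $\bar x_k\approx\bar x_k'$. Since $1/K\le\|\bar x_k'\|\le K$, it follows from \eqref{err} that at every node
\[
\alpha_k\approx\alpha_k',\qquad\beta_k\approx\beta_k',\qquad\gamma_k\approx\gamma_k' .
\]
The only other denominators in \eqref{form} are $1-|\beta_k|^2$ and $1-|\beta_{k-1}|^2$, and \eqref{low} gives
\[
1-|\beta_k'|^2=\dist(x_k',\mathbb Cx_{k-1}')^2\ge K^{-k}.
\]
Dividing by them merely enlarges $K$. By Lemma~\ref{exact}, the node's two distances, and the characteristic polynomials of its two matrices, therefore differ by $o(1)$ from the primed ones.

Lemma~\ref{key}(a) now gives $d_k^i\to0$. Hence the primed distance of the type selected by node $i$ also tends to zero. Lemma~\ref{key}(b) gives $\psi(B_k)\to r$, and \eqref{gac} completes the proof.
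\end{IEEEproof}

\begin{remark}
The first condition on $x_0$ is Assumption~\ref{as3} for $e^Mx_0$. The factor $e^M$ reflects the initialization, and for $x_0\perp w$ the condition is Assumption~\ref{as3} itself. The second condition then holds automatically in scenario $\mathcal I$. In scenario $\mathcal R$, it excludes the case in which the planes of the exact run collapse to lines. The proof in \cite{GPI} also leaves that case out, since it takes the nondominant part of the iterates to be nonzero. For $n\ge3$, both conditions hold for almost every $x_0$. The case $n=2$ is outside Theorem~\ref{th2}.
\end{remark}

\section{Results for the Original Loop Lengths}\label{sVIII}

The next example shows that no fixed $C$ works for all networks and starts. With $C=1$, it refutes \cite[Th.~2]{GPI}.

\begin{example}\label{ex}
Fix $C\ge1$. By the intermediate value theorem, there is $\nu\in(0,1)$ with $T_{2C}(\nu)=e\nu^C$. Choose $0<\tau<\min\{1/10,(1-\nu)/2\}$. Index eight nodes by $s\in\{-1,1\}^3$, and put
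\[
M_{st}=\tfrac18\big(1+s^{\mathsf T}Nt\big),\qquad
N=\begin{bmatrix}\nu&0&0\\0&0&\tau\\0&-\tau&0\end{bmatrix}.
\]
This matrix is positive, asymmetric and doubly stochastic. Take $L=I-M$ and $\delta=1$, so that $w=\mathbf 1/\sqrt8$.

Regard vectors as functions of $s$. Then $M$ fixes the constants, acts as $N$ on the linear functions, and annihilates products of two or three distinct coordinates. Hence $\tilde\lambda(L)=1-\nu$, and $A$ has the simple dominant eigenvalue $e^\nu$ with eigenvector $s_1$. The start $x_0=(s_1+s_2)/4$ satisfies Assumption~\ref{as3}, its printed version in \cite{GPI}, and both conditions of Theorem~\ref{th2}.

One application of $M$ replaces a product of two linear functions by its mean. Thus $[a,b]_k^i=\langle a,b\rangle$ exactly for linear $a$ and $b$, while $w^i[a,w]_k^i=(M^{Ck}a)^i$. By induction, the iterates are linear functions, and for $k\ge2$ the update \eqref{upd} becomes
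\[
\bar x_k=\phi_k(M)x_{k-1},\qquad \phi_k(t)=T_{Ck}(t)-e\,t^{C(k-1)} .
\]
Since $\phi_2(\nu)=0$, the dominant component is erased at $k=2$. The component in the plane $\spn\{s_2,s_3\}$ never vanishes, because $T_C$ and every $\phi_k$ differ from $1$ by at most $e^\tau-1+e\tau<1$ at the eigenvalues $\pm\mathrm j\tau$. On this plane, $\phi_k(M)$ tends to $e^M$, a rotation through the angle $\tau$. Therefore $\alpha_k\to1$, $\beta_k\to\cos\tau$ and $\gamma_k\to\cos2\tau$, and \eqref{form} gives
\[
\check d_k\to\sin\tau,\quad \hat d_k\to0,\quad
\hat R_{k-1}\to\begin{bmatrix}0&-1\\1&2\cos\tau\end{bmatrix}.
\]
The last matrix has eigenvalues $e^{\pm\mathrm j\tau}$. At every node, then, $\tilde\lambda_k^i\to1\ne\tilde\lambda(L)$. For $C=1$, one has $\nu=e-1-\sqrt{(e-1)^2-2}$, and the true GAC is about $0.258$.
\end{example}

If this loss of the dominant component is excluded by hypothesis, the following holds for every $C$, including $C=1$. Let $\Pi$ be the spectral projector of $A$ onto $\mathcal D$.

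\begin{proposition}\label{prop}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $x_0$ be real, and let $C\ge1$. Suppose that \eqref{upd} is defined for all $k$ and that $\Pi\bar x_k/\|\bar x_k\|$ does not tend to zero. In scenario $\mathcal I$, $\tilde\lambda_k^i\to\tilde\lambda(L)$ at every node. The same holds in both scenarios if a node also selects the line whenever its $\check d_k$ is at most $1/k$.
\end{proposition}

\begin{IEEEproof}
The bounds \eqref{one} and \eqref{lin} hold for large $k$, whatever the value of $C$. Put $U=A/r$ and $g_k=r^{-k}y_k$. The powers of $U$ are bounded, so $U$ is nonexpansive in the equivalent norm $\sup_{q\ge0}\|U^qx\|$. Since $\sum_k\xi^k<\infty$, \eqref{lin} gives $\|g_k\|\le K\|g_j\|$ for large $j$ and all $k\ge j$. Telescoping then yields
\[
\|g_k-U^{k-j}g_j\|\le K\xi^j\|g_j\| .
\]
Also $\|U^{k-j}g_j\|\ge\|\Pi g_j\|/K$, because $U|_{\mathcal D}$ is diagonalizable with unimodular eigenvalues. By hypothesis, some large $j$ makes this lower bound exceed the preceding error, so $\inf_k\|g_k\|>0$. Taking $j=\lfloor k/2\rfloor$ now shows that $\dist(u_k,\mathcal D)\to0$ geometrically.

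In scenario $\mathcal R$, it follows from \eqref{err} and \eqref{one} that $\alpha_k\to r$ and $|\beta_k|\to1$ geometrically. The added rule therefore selects the line for all large $k$, and $\psi(\check R_{k-1})\to r$.

In scenario $\mathcal I$, a limit point $x$ of $u_{k-3}$ is a real unit vector in $\mathcal D$, and hence is admissible. Along the corresponding subsequence, the data in \eqref{form} converge to those of the centralized run from $x$. That run has $\check d>0$, $\hat d=0$ and $\psi(\hat R)=r$, and its denominators are nonzero. Thus $\liminf\check d_k>0$, $\hat d_k\to0$ and $\psi(\hat R_{k-1})\to r$, so either rule eventually selects the plane and gives the correct limit.
\end{IEEEproof}

\section{Conclusions}\label{sIX}

Under the assumptions used in \cite{GPI}, convergence of the centralized GPI algorithm follows from the invariance of a limit subspace. The same lemma gives convergence of the distributed algorithm from a nondegenerate start, once its inner loops are lengthened by a sufficiently large constant factor. Some correction of the original distributed statement is necessary, as Example~\ref{ex} shows. No method is given here for the nodes to compute that factor, and it is not decided whether the unmodified algorithm converges from almost every start.

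\end{document}
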